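# Short Proofs for Sequential Shortest Path Interdiction with Limited Feedback

Claude

*Autonomous unpublished manuscript*

We revisit the repeated game of Yang, Borrero, Prokopyev and Sauré (2021). An interdictor who does not know the arc costs blocks up to $k$ of the $m$ arcs of a network, and an evader replies with a shortest path. Their main theorem concerns greedy, robust and non-repetitive policies that never rule out the true costs. It places the full-information optimum between the cost such a policy observes and the cost it predicts. We derive this theorem from one pointwise inequality, without case analysis, and we shorten the proofs of the three convergence results built around it. First, the policies converge within $\binom mk+1$ periods if every nonempty interdiction has exactly $k$ arcs, a restriction that we show cannot be dropped. Second, for every $k\ge1$ this bound is attained, under every tie-breaking rule, on a network with costs $0$ and $1$ when the uncertainty set is not updated. Third, if the cost of each traversed arc is disclosed independently with probability $p>0$ and then recorded, the expected convergence time is at most $m/p$.

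*Key words:* network interdiction, shortest path, learning, limited feedback, time-stability

## 1. Introduction

**Background and Motivation.** Shortest path interdiction asks which arcs to remove from a network, within a budget, so that the cheapest remaining route between two given nodes is as expensive as possible (Fulkerson and Harding 1977, Israeli and Wood 2002). Borrero et al. (2016) consider a repeated version in which the interdictor learns about the network by watching the evader. They judge a policy by its *time-stability*, the number of periods after which it always does as well as a fully informed interdictor. Their greedy policies can also recognize when they have reached an optimal decision.

Borrero et al. (2019) carry this certificate of optimality over to general interdiction problems, and Borrero et al. (2022) treat a leader and a follower with different objectives. Ketkov and Prokopyev (2020) examine the game from the evader's side.

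**Limited Feedback.** The work closest to ours is Yang et al. (2021), where the interdictor sees only the total cost of the evader's path, possibly with a random sample of its arcs and their costs. That paper introduces the *greedy, robust and non-repetitive* (GRN) policies. Its Theorem 1 shows that the observed and predicted costs enclose the full-information optimum. Its Propositions 1–3 give an exponential upper bound on time-stability, a matching example, and a linear bound in expectation under randomized feedback. The proofs given there are the only ones we know for these statements, so they are our point of comparison.

**Contribution.** We prove all four results from the definitions and keep their original numbering. Table 1 shows what is removed from each argument.

**Table 1.** Comparison of the Proofs

| Result | Yang et al. (2021) | This paper |
|---|---|---|
| Theorem 1 | Fixes two optimizers and splits into cases according to whether one was used before | Takes the maximum of one pointwise inequality |
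| Proposition 1 | Argument by contradiction, then a count | Direct count |
| Proposition 2 | Takes $k$ odd, follows the policy through successive phases, and totals them with a binomial identity | Two path costs, with no parity assumption and no identity |
| Proposition 3 | Contradiction through non-repetition, then stochastic dominance by a negative binomial variable | The same pointwise inequality, then linearity of expectation |

The original proof of Theorem 1 is already short, and ours rests on the same fact, namely that the true cost vector stays in the uncertainty set. The gain there is modest, as it is for Proposition 1. The larger savings are in Propositions 2 and 3.

Theorem 1 and Proposition 3 are proved in their full original generality. Propositions 1 and 2 each need a qualification, without which they are false. The bound $\binom mk+1$ requires nonempty interdictions to have exactly $k$ arcs, as the original count presumes, and the lower bound requires $k\ge1$. Remark 1 gives the counterexamples.

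Several of the ideas we use are not ours. Certifying optimality with estimates that err only on the favorable side is classical (Hart et al. 1968). Replacing such estimates by true values as they are observed is the basis of lazy shortest path search (Dellin and Srinivasa 2016). From Yang et al. (2021) we take the count in Proposition 1, the network of parallel two-arc paths without updates, and the observation that the evader uses an arc of undisclosed cost in every period before convergence. Our change to their example lies in the costs. The last step in the proof of Proposition 3 is the standard summation behind the additive drift theorem (He and Yao 2004; see Lengler 2018, Theorem 1), which we write out in full.

Section 2 sets up the model. Sections 3 and 4 state the results for standard and imperfect feedback, and Section 5 concludes. Appendix A contains the proofs, which invoke no result from the papers above.

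## 2. Model and Interdiction Policies

The model and the policies in this section are those of Yang et al. (2021).

### 2.1. Problem Description

**Preliminaries.** Consider a directed network with nodes $1,\dots,n$, where $n\ge2$, and a set $A$ of $m$ arcs with costs $c\in\mathbb R^m_+$. We identify a path $P$ with its set of arcs, and write $\hat c(P):=\sum_{a\in P}\hat c_a$ for any vector $\hat c$. For $I\subseteq A$, let $\mathcal P(I)$ be the set of $1$–$n$ paths that avoid $I$. The interdictor has an integer budget $k\ge0$, and $\mathcal P(I)$ is assumed nonempty whenever $|I|\le k$. In particular, $m>k$.

Let $\mathcal I$ be the family of admissible interdictions. Our results hold for both

$$\mathcal I_{\le}:=\{I\subseteq A:|I|\le k\}\qquad\text{and}\qquad \mathcal I_{=}:=\{\emptyset\}\cup\{I\subseteq A:|I|=k\}.$$

Yang et al. (2021) use the first family in their definitions and the second when they count decisions. Set

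$$z(I):=\min_{P\in\mathcal P(I)}c(P),\qquad z^*:=\max_{I\in\mathcal I}z(I).\tag{1}$$

Enlarging $I$ never decreases $z(I)$, so both families give the same $z^*$. We call $I\in\mathcal I$ *optimal* if $z(I)=z^*$.

Each period $t\in\mathcal T:=\{0,\dots,T\}$ has three steps:

(*i*) The interdictor chooses $I^t\in\mathcal I$ on the basis of past observations, starting with $I^0=\emptyset$.

(*ii*) The evader takes a path $P^t\in\mathcal P(I^t)$ of minimum cost $z^t:=c(P^t)=z(I^t)$.

(*iii*) The interdictor receives feedback.

The *time-stability* of a policy is

$$\tau:=\min\{t\in\mathcal T: z^s=z^*\text{ for all }s\in\mathcal T\text{ with }s\ge t\}.\tag{2}$$

Here and below, a minimum over an empty set of periods is $T+1$.

### 2.2. Feedback

**Definition 1.** Under *standard* feedback, the interdictor is told $z^t$ in period $t$. ■

**Definition 2.** Under *value-imperfect* feedback, she is told $z^t$, and in addition each arc of $P^t$ is reported with probability $p_r$. The cost of a reported arc is then disclosed with probability $p_v$. These draws are made after $P^t$ is chosen, independently across arcs and independently of the past. The set of arcs whose costs are disclosed in period $t$ is denoted by $P^t_v$. ■

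### 2.3. GRN Policies

**Information Update.** The interdictor knows the network but not $c$. She enters period $t$ with a set $\mathcal C^t$ of candidate cost vectors, determined by her earlier observations. Initially $\mathcal C^0=\{\hat c\in\mathbb R^m_+:\ell\le\hat c\le u\}$ for given finite bounds $\ell$ and $u$. Throughout, the update may be any rule that satisfies

**A1:** $c\in\mathcal C^t$ for every $t$;

**A2:** $\mathcal C^{t+1}\subseteq\mathcal C^t$ for every $t$.

**Policies.** The *robust value* of $I\in\mathcal I$ in period $t$ is

$$z_R^t(I):=\min_{P\in\mathcal P(I)}\ \sup_{\hat c\in\mathcal C^t}\hat c(P).\tag{3}$$

Call $I$ *tried* in period $t$ if $I=I^s$ for some $s<t$. In that case $z(I)$ has already been observed. The *score* of $I$ is

$$\hat z_R^t(I):=\begin{cases}z(I)&\text{if $I$ is tried,}\\ z_R^t(I)&\text{otherwise.}\end{cases}\tag{4}$$

The predicted cost, and the first period in which the prediction is met, are

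$$z_R^{t,*}:=\max_{I\in\mathcal I}\hat z_R^t(I),\qquad \xi:=\min\{t\in\mathcal T:z^t=z_R^{t,*}\}.\tag{5}$$

**Definition 3.** A policy is *GRN* if it chooses a set of maximum score in each period $t$ with $1\le t\le\xi$, and repeats $I^\xi$ in all later periods. Ties may be broken by any rule. ■

## 3. Standard Feedback

### 3.1. Convergence

Inequality (7) below, for GRN policies and $t\ge1$, is Theorem 1 of Yang et al. (2021). We obtain it by comparing the functions $z$ and $\hat z_R^t$ before either is maximized.

**Theorem 1.** *Under **A1**, for every policy and every $t\in\mathcal T$,*

$$z(I)\le\hat z_R^t(I)\le z_R^t(I)\qquad\text{for all }I\in\mathcal I,\tag{6}$$

*and consequently*

$$z^t\le z^*\le z_R^{t,*}.\tag{7}$$

The interdictor knows both ends of (7), so their agreement certifies that her decision is optimal. Until they agree, a GRN policy cannot return to a tried set. This gives the following bound.

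**Proposition 1.** *Under standard feedback, every GRN policy satisfies $\tau\le\xi\le|\mathcal I|$. In particular, if $\mathcal I=\mathcal I_=$, then*

$$\tau\le\xi\le\binom mk+1.$$

### 3.2. Tightness

To attain the bound, we make every untried set score higher than every tried one, so that the policy must try them all. We also give the untried optimal sets the highest score. The policy then uses these up first, and its search ends on a suboptimal set. No further information about the order of its decisions is needed.

**Proposition 2.** *Let $k\ge1$ and $n\ge k+3$. There is an instance with $n$ nodes, $m=2(n-2)$ arcs and costs in $\{0,1\}$ with the following property. If $\mathcal C^t=\mathcal C^0$ for all $t$ and $T\ge\binom mk$, then every GRN policy has*

$$\tau=\min\{|\mathcal I|,\,T+1\}\ \ge\ \binom mk+1.$$

Proposition 2 of Yang et al. (2021) asserts $\tau\ge\alpha\big(\binom mk+1\big)$ for some $\alpha\in(0,1]$, some network and some update rule. The statement above gives this with $\alpha=1$. For $n=k+3$ the bound is exponential in $m$, since $\binom{2k+2}{k}\ge2^k=2^{m/2-1}$.

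**Remark 1.** Both qualifications mentioned in Section 1 are necessary. Take $\mathcal I=\mathcal I_\le$, $k=2$, $n=5$ and $T\ge22$. Proposition 2 gives $\tau=1+6+15=22$, whereas $\binom62+1=16$. Thus, when smaller interdictions are allowed, the sharp upper bound is $\sum_{j=0}^k\binom mj$. If $k=0$, the only decision is $\emptyset$. Then $\tau=0$, and no positive lower bound can hold. ■

## 4. Imperfect Feedback

Suppose now that the interdictor records every disclosed cost, so that

$$\mathcal C^{t+1}\subseteq\mathcal C^t\cap\{\hat c:\hat c_a=c_a\text{ for all }a\in P_v^t\}.\tag{8}$$

The upper half of (6) then shows that a prediction can fail only if the evader's path contains an arc of undisclosed cost. Each failure therefore discloses a new cost with probability at least $p_rp_v$, and there are only $m$ costs.

**Proposition 3.** *Consider value-imperfect feedback with $p_r,p_v>0$, and an update that satisfies **A1** and (8). Then every GRN policy satisfies*

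$$\mathbb E[\tau]\le\mathbb E[\xi]\le\frac{m}{p_rp_v}.$$

Proposition 3 of Yang et al. (2021) is the bound on $\mathbb E[\tau]$ in the case of equality in (8).

**Remark 2.** Yang et al. (2021) reuse their negative binomial comparison in the proof of their Corollary 2, to obtain $\mathbb E[\tau^2]\le2m^2/(p_rp_v)^2$. Under the assumptions of Proposition 3, this estimate also follows from our count, as shown at the end of Appendix A. ■

## 5. Conclusions

The optimality certificate for GRN policies follows from the fact that each score lies between the true value and the robust value of the set. Both upper bounds on time-stability then reduce to counting: interdictions under standard feedback, and disclosed arc costs under value-imperfect feedback. The lower bound needs only an instance in which the optimal decisions are tried first.

As in the original work, the lower bound concerns an interdictor who never updates her uncertainty set. We make no claim about its tightness under more informative updates.

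## Appendix A: Proofs

**Proof of Theorem 1.** By **A1**, the supremum in (3) is at least $c(P)$, so $z(I)\le z_R^t(I)$. The score $\hat z_R^t(I)$ is one of these two numbers, which proves (6). Hence

$$z(I^t)\ \le\ \max_{I\in\mathcal I}z(I)\ \le\ \max_{I\in\mathcal I}\hat z_R^t(I),$$

and this is (7). ■

**Proof of Proposition 1.** If $\xi\le T$, the two ends of (7) agree in period $\xi$. So $I^\xi$ is optimal, and the policy keeps it. This gives $\tau\le\xi$, which is trivial if $\xi=T+1$.

For $1\le t<\xi$ we have $\hat z_R^t(I^t)=z_R^{t,*}\ne z(I^t)$, so $I^t$ is untried by (4). Thus $I^0,\dots,I^{\xi-1}$ are distinct, and $\xi\le|\mathcal I|$. Neither step is affected by additional feedback. ■

**Proof of Proposition 2.** Take the $n-2$ paths $1\to j\to n$, for $j=2,\dots,n-1$. They are arc-disjoint and there are more than $k$ of them, so $k$ arcs cannot block them all. Give cost $1$ to the arcs $(1,j)$ with $j\ge k+2$, and cost $0$ to all other arcs. Set $\ell_a=0$ and $u_a=c_a+1$ for every arc $a$.

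Exactly $k$ paths cost $0$, and the others cost $1$. Hence $z(I)=1$ if $I$ consists of one arc from each path of cost $0$, and $z(I)=0$ otherwise. The number $q$ of optimal sets is less than $\binom mk$, because each has $k\ge1$ arcs and none contains $(1,n-1)$.

Every path has two arcs and $\mathcal C^t=\mathcal C^0$, so $z_R^t(I)=z(I)+2$. An untried optimal set therefore scores $3$, any other untried set scores $2$, and a tried set scores at most $1$.

In each period $t<|\mathcal I|$ some set is still untried, so $z_R^{t,*}\ge2>z^t$ and $t\ne\xi$. Thus, in each period $t$ with $1\le t<|\mathcal I|$, the policy chooses an untried set, and an optimal one if any is left. The optimal sets are used up in periods $1,\dots,q$, so $I^t$ is suboptimal in every period with $q<t<|\mathcal I|$.

This applies to $t=\min\{|\mathcal I|-1,T\}$, which is at least $\binom mk>q$. Hence

$$\tau\ge\min\{|\mathcal I|,T+1\}\ge\binom mk+1.$$

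The first inequality is an equality, by Proposition 1 and $\tau\le T+1$. ■

**Proof of Proposition 3.** Put $p:=p_rp_v$ and $K^t:=\bigcup_{s<t}P_v^s$. By (8), every vector in $\mathcal C^t$ agrees with $c$ on $K^t$. For $1\le t<\xi$, Theorem 1 and (3) give

$$c(P^t)=z^t<z_R^{t,*}=\hat z_R^t(I^t)\le z_R^t(I^t)\le\sup_{\hat c\in\mathcal C^t}\hat c(P^t).$$

So $P^t$ has an arc outside $K^t$. This also holds for $t=0$, because $K^0=\emptyset$.

Let $D_t$ be the event that $t<\xi$ and $K^{t+1}\ne K^t$. The event $\{t<\xi\}$, the path $P^t$ and the set $K^t$ are all determined before the random draws of period $t$. Therefore

$$\Pr(D_t)\ge p\,\Pr(\xi>t).\tag{9}$$

At most $m$ of the events $D_t$ occur, since each discloses a new cost. Summing (9) yields

$$p\,\mathbb E[\xi]=p\sum_{t=0}^T\Pr(\xi>t)\le\sum_{t=0}^T\Pr(D_t)\le m.$$

Finally, $\tau\le\xi$ by the proof of Proposition 1. ■

**Proof of the Estimate in Remark 2.** At most $m$ of the events $D_t$ occur, and $D_t$ implies $t+1\le\xi$. Hence $\sum_t(t+1)\mathbf 1_{D_t}\le m\xi$. Multiplying (9) by $t+1$ and summing gives

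$$p\,\mathbb E\!\left[\frac{\xi(\xi+1)}2\right]=p\sum_{t=0}^T(t+1)\Pr(\xi>t)\le m\,\mathbb E[\xi]\le\frac{m^2}{p}.$$

Therefore $\mathbb E[\tau^2]\le\mathbb E[\xi^2]\le2m^2/p^2$. ■
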